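# An Elementary Counterexample Concerning Uniform Ergodic Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that the Vapnik-Chervonenkis and Talagrand criteria for the Glivenko-Cantelli property do not extend to stationary ergodic processes. We give a short proof, based on the events "$k$ appears before $-k$" in a sequence of independent random integers, that uses neither Rokhlin towers nor the ergodic theorem.

Key Words: Glivenko-Cantelli class, random entropy, shattering, Bernoulli shift.

## 1 Introduction

A uniform strong law asserts that one long sample estimates the probabilities of a whole family of events at once. Such laws are the usual route to proving consistency for statistical procedures that choose among many candidates on the basis of the same data.

Let $X_0, X_1, \ldots$ be a stationary process with values in a measurable space $(\mathcal{X},\mathcal{S})$ and with marginal distribution $P$. A countable family $\mathcal{C}\subseteq\mathcal{S}$ is called a *Glivenko-Cantelli class* for the process if

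$$\sup_{C\in\mathcal{C}}\left|\frac1n\sum_{i=0}^{n-1}I_C(X_i)-P(C)\right|\to 0\quad\text{w.p.1.}\tag{1}$$

For independent observations, Vapnik and Chervonenkis (1971) and Talagrand (1987) characterized (1) by the way $\mathcal{C}$ cuts up the sample. Nobel (1995) proved that both characterizations break down when independence is replaced by ergodicity. In later work, Adams and Nobel (2010) showed that finite VC dimension does imply (1) under ergodic sampling, and van Handel (2013) characterized the classes on a standard Borel space for which (1) holds for every ergodic process. Adams and Nobel (2013) constructed a class that satisfies (1) for an i.i.d. process but not for an ergodic process with the same marginal.

This note gives a simpler proof of the 1995 theorem. The original proof, which is the only one we know of, obtains a tower of every height from the Rokhlin-Kakutani lemma and takes $\mathcal{C}$ to consist of the lower halves of these towers. It then counts binary words by their block structure, estimates the measure of the tower levels, and applies the ergodic theorem. Here the sets are written down explicitly, and each step of the process changes membership in at most one of them. All three conclusions of the theorem follow from this observation. The only outside result needed is Kolmogorov's zero-one law, which shows that the process is ergodic.

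Two ideas are kept from Nobel's argument: the use of nearly invariant sets, and the deduction of the statement about Talagrand's criterion from a bound on the index. Events of the form "one letter appears before another" are familiar from the analysis of the move-to-front rule (McCabe (1965), Rivest (1976)).

## 2 Preliminaries

For a finite set $S\subseteq\mathcal{X}$, the *index* of $\mathcal{C}$ on $S$ is

$$\Delta^{\mathcal{C}}(S)=|\{C\cap S: C\in\mathcal{C}\}|.$$

Enlarging $S$ cannot decrease the index. We omit braces when the points of $S$ are listed. A finite set $S$ is *shattered* by $\mathcal{C}$ if $\Delta^{\mathcal{C}}(S)=2^{|S|}$, and an infinite set is shattered if all of its finite subsets are. We say that a set $C$ *splits* $S$ if $C\cap S$ is neither $\emptyset$ nor $S$. Logarithms are to base 2.

The two classical criteria are recalled for context and are not used in the proof. In both, $\mathcal{C}$ is countable and $\{X_i\}$ is i.i.d. with distribution $P$.

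**Theorem A (Vapnik and Chervonenkis)** *Property (1) is equivalent to the convergence of $n^{-1}\log\Delta^{\mathcal{C}}(X_0,\ldots,X_{n-1})$ to zero in probability.*

**Theorem B (Talagrand)** *Suppose that $P$ is non-atomic. Then (1) fails exactly when, for some $A\in\mathcal{S}$ with $P(A)>0$, the set $A\cap\{X_0,X_1,\ldots\}$ is almost surely shattered by $\mathcal{C}$.*

## 3 A Counterexample

**Theorem 1 (Nobel)** *There exist a non-atomic probability space $(\mathcal{X},\mathcal{S},P)$, a countable class $\mathcal{C}\subseteq\mathcal{S}$, and a stationary ergodic $\mathcal{X}$-valued process $\{Y_i\}$, defined on this space and having marginal distribution $P$, with the following properties.*

*a. The quantity $\sup_{C\in\mathcal{C}}\left|\frac1n\sum_{i=0}^{n-1}I_C(Y_i)-P(C)\right|$ does not tend to zero in probability.*

*b. The quantity $\frac1n\log\Delta^{\mathcal{C}}(Y_0,\ldots,Y_{n-1})$ tends to zero in probability.*

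*c. If $A\in\mathcal{S}$ and $\mathcal{C}$ almost surely shatters $A\cap\{Y_0,Y_1,\ldots\}$, then $P(A)=0$.*

Thus the criteria of Theorems A and B both predict a uniform strong law for $\{Y_i\}$, and the prediction is false.

Call the nonzero integers *letters*. Draw letters $x_0,x_1,\ldots$ independently, giving the letter $k$ probability $3^{-|k|}$. Almost surely every letter appears infinitely often. Let $\mathcal{X}$ be the set of sequences with this property, let $\mathcal{S}$ be generated by the coordinates, and let $P$ be the law of $x=(x_0,x_1,\ldots)$. Cylinders of length $n$ have probability at most $3^{-n}$, so $P$ is non-atomic.

Let $Tx=(x_1,x_2,\ldots)$ be the map that deletes the first letter, and put

$$Y_i(x)=T^ix,\qquad i=0,1,2,\ldots.$$

The process $\{Y_i\}$ is stationary with marginal $P$ because $T$ preserves $P$. It is ergodic because a $T$-invariant event is a tail event of the independent letters, and so has probability 0 or 1. The points $x,Tx,T^2x,\ldots$ are distinct for every $x\in\mathcal{X}$, since otherwise $x$ would be eventually periodic and would use only finitely many letters.

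Define $\mathcal{C}=\{C_1,C_2,\ldots\}$ by

$$C_k=\{x\in\mathcal{X}:\ \text{the first } k \text{ in } x \text{ comes before the first } {-k}\}.$$

The symmetry $x\mapsto -x$ preserves $P$ and exchanges $C_k$ with its complement, so $P(C_k)=1/2$.

**Proposition 1** *For every $x\in\mathcal{X}$ and every $n\ge1$,*

$$\Delta^{\mathcal{C}}(x,Tx,\ldots,T^{n-1}x)\le n+1
\qquad\text{and}\qquad
\sup_{C\in\mathcal{C}}\left|\frac1n\sum_{i=0}^{n-1}I_C(T^ix)-P(C)\right|=\frac12 .$$

**Proof:** Deleting a letter other than $\pm k$ does not change which of $k$ and $-k$ comes first. Hence $C_k$ can split $S=\{x,Tx,\ldots,T^{n-1}x\}$ only if $k$ is one of the $n-1$ numbers $|x_0|,\ldots,|x_{n-2}|$. Every other $C_k$ meets $S$ in $\emptyset$ or $S$, so the index is at most $(n-1)+2$. Each of these other sets has relative frequency 0 or 1. Its deviation from $P(C_k)=1/2$ is therefore $1/2$, the largest value possible. □

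**Proof of Theorem 1:** Proposition 1 gives parts a and b. Let $A$ be as in part c. For almost every $x$, the set $A\cap\{x,\ldots,T^{n-1}x\}$ is shattered. As the points $T^ix$ are distinct, this implies

$$\sum_{i=0}^{n-1}I_A(T^ix)\le\log\Delta^{\mathcal{C}}(x,Tx,\ldots,T^{n-1}x).\tag{2}$$

Taking expectations gives $nP(A)\le\log(n+1)$ for every $n$. Therefore $P(A)=0$. □

**Remark 1.** The example also improves the original estimates. Nobel's construction bounds the index by $n^2+2n$ and gives a deviation of at least $1/2$ with probability greater than $1/8$. Here the index is at most $n+1$, and the deviation is $1/2$ on every sample path.

**Remark 2.** Theorem 1 asks for a single example, but Nobel's construction can be carried out for any invertible ergodic transformation of a non-atomic probability space. Counting the sets that split the sample recovers this generality too, and does not require invertibility.

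Let $T$ be any ergodic measure-preserving map of such a space, and choose disjoint sets $B_1,B_2,\ldots$ of positive measure. By ergodicity, almost every trajectory visits all of them, and therefore never repeats a point. Group points by their first entrance time to $B_k$, as in Kakutani's skyscraper construction (*cf.* Petersen (1983)), and set

$$C_k=\bigcup_{j=0}^{m_k}T^{-j}B_k,$$

where $m_k\ge0$ is the least integer for which this union has measure at least $1/2$. Then $1/2\le P(C_k)\le 1/2+P(B_k)$, so $P(C_k)\to1/2$. Moreover,

$$C_k\,\triangle\,T^{-1}C_k\subseteq B_k\cup T^{-m_k-1}B_k .$$

Hence the number $N_n(x)$ of indices $k$ for which $C_k$ splits $\{x,\ldots,T^{n-1}x\}$ satisfies

$$E N_n\le(n-1)\sum_k 2P(B_k)\le 2(n-1).$$

In particular, almost surely all but finitely many $C_k$ have relative frequency 0 or 1. The supremum in part a is then almost surely at least $1/2$. The index is at most $N_n+2$, so Jensen's inequality gives

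$$E\log\Delta^{\mathcal{C}}(x,Tx,\ldots,T^{n-1}x)\le\log(2n).$$

This proves part b, and part c follows by taking expectations in (2).
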